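\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Closed-loop equilibria between an informed broker\\ and many traders under noisy observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a broker who knows the drift of an asset and cannot commit to a hedging strategy. A continuum of traders observes his inventory with noise and has a nondegenerate Gaussian prior on his private information. We prove that a Markov perfect Bayesian equilibrium in pure feedback strategies exists at every positive noise level. The horizon is arbitrary if the broker's fee is at least his hedging cost, and must be below an explicit threshold otherwise. This follows from an existence theorem, in any dimension, for linear-quadratic-Gaussian mean field games in which a major player controls a hidden state. Its two assumptions are that his worst-case payoff is finite and that his Stackelberg problem is coercive. We then let the noise and the uncertainty on the initial inventory vanish, for traders who do not learn from the price. Information leaks only at dates when disclosure would not be loss-making under commitment, and all of it leaks if the fee exceeds the hedging cost. When the optimal commitment date is unique, the Stackelberg value is missed unless an explicit identity holds.
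\end{abstract}

\tableofcontents

\section{Introduction}

A broker who hedges the orders of his clients also tells them something. If he knows the drift of the price, his position depends on it, and traders who monitor this position change their orders. These orders pay him fees and move his inventory. His hedging policy must therefore manage both his risk and the beliefs of his clients.

The choice between keeping and hedging client flow is studied by Butz and Oomen \cite{BO} and by Barzykin, Bergault and Gu\'eant \cite{BBG}. Games between a broker and informed clients appear in Bergault and S\'anchez-Betancourt \cite{BS} and in Cartea, Jaimungal and S\'anchez-Betancourt \cite{CJS}. With partial information, Wu and Jaimungal \cite{WJ} obtain an equilibrium on short horizons.

Our starting point is the work of Bergault, Cardaliaguet and Yan \cite{BCY}, which builds on Bergault, Cardaliaguet and Rainer \cite{BCR} and on mean field games (MFG) with a major player \cite{Huang,CCP}. In \cite{BCY} the broker is the informed party, is perfectly observed, and commits to an open-loop strategy. He then conceals the drift until a deterministic critical time and discloses it entirely at that time. The authors single out as an open problem the Nash equilibrium in which all players use closed-loop strategies. That problem is of a different nature, because a broker who is not committed can exploit the rule by which the traders interpret his behaviour.

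Gaussian signalling games of this kind go back to Kyle \cite{Kyle} and Back \cite{Back}. Their linear equilibria solve a boundary value problem, in which a forward equation for the posterior covariance is coupled with backward Riccati equations. Bonatti, Cisternas and Toikka \cite{BCT} solve such a problem for a symmetric oligopoly under a restriction on the parameters. Cisternas and Kolb \cite{CK} give the closest general existence result known to us. It requires a horizon that is small in terms of the prior variance, although they reach all horizons in special cases. In these papers the signal is a noisy reading of the current action, whereas ours is a noisy reading of a controlled state, so neither setting contains the other.

In the control literature, Gupta, Nayyar, Langbort and Ba\c{s}ar \cite{GNLB} treat games in which beliefs do not depend on strategies, and Firoozi and Caines \cite{FC} construct approximate equilibria of partially observed major-minor games. When beliefs can be manipulated, Vasal and Anastasopoulos \cite{VA} and Babichenko \cite{Bab} characterize equilibria by fixed point equations, and Guan, Shames and Summers \cite{GSS} compute approximate equilibria by a forward-backward algorithm. The difficulty is to prove that such equations have a solution. The informed player's objective need not be concave once beliefs react to him, and his Riccati equation may explode.

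This paper solves the closed-loop problem of \cite{BCY} for a Gaussian prior and a noisy signal, on every horizon if the broker's fee is at least his hedging cost and on an explicit range of horizons otherwise. We deduce this from a general theorem, whose proof places the equilibrium value between two simpler values. It is at least what the informed player can guarantee against an arbitrary order flow, and at most what he could earn with commitment. The upper bound holds only on average over his private information, so it is useful only while the posterior covariance is nondegenerate. The main observation is that the \emph{lower} bound prevents this covariance from degenerating. The resulting estimate gives existence by a classical degree argument. To our knowledge, this is the first existence theorem for pure Markov equilibria in a class of continuous-time Gaussian signalling games with a controlled hidden state of arbitrary dimension and no smallness condition on the signal or the prior.

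We also examine what remains of the critical time when the noise vanishes. That noise can undo the advantage of a leader has been known since Bagwell \cite{Bagwell}. Here the function whose maximum defines the critical time still restricts the dates at which information can leak, but its maximal value need not be attained in equilibrium.

Section \ref{sec:model} presents the model and states the results informally. Section \ref{sec:game} defines the general game, and Section \ref{sec:exist} proves that it has an equilibrium. Section \ref{sec:limit} treats the vanishing noise limit, and Section \ref{sec:example} works out an example.

\section{Mathematical Model and Main Results}\label{sec:model}

We first describe the market. The equilibrium concept is made precise in Section \ref{sec:game}.

\subsection{Market Setup and Dynamics}

We use the mean field model of \cite{BCY} on $[0,T]$. A representative trader with inventory $Q$ buys from the broker at rate $\nu$. The population averages of these quantities are $\bar Q$ and $\bar\nu$, and $\bar Q_0$ is known. The broker trades in the lit market at rate $\nu^B$. The price and the inventories follow
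\[
\d S_t=(\mu+b\bar\nu_t)\,\d t+\sigma^S\d W^S_t,\qquad \d Q_t=\nu_t\,\d t,\qquad \d Q^B_t=(\nu^B_t-\bar\nu_t)\,\d t .
\]
Only the broker knows $(\mu,Q^B_0)$, which is Gaussian with a positive definite covariance matrix. Everybody observes
\begin{equation}\label{signal}
\d Y_t=\varepsilon^{-1}Q^B_t\,\d t+\d Z_t ,
\end{equation}
where $\varepsilon>0$ and $Z$ is an independent Brownian motion. Since $\bar\nu$ is public, $Y$ is a noisy reading of the broker's initial inventory plus his cumulative hedge.

\begin{remark}\label{rem:variants}
The existence theorem also covers two variants. The traders may learn from $S$ as well as from $Y$. They may also observe with noise, instead of or in addition to $Q^B$, a moving average $\tilde\nu$ of the broker's rate. Here $\d\tilde\nu_t=\delta^{-1}(\nu^B_t-\tilde\nu_t)\d t$ with any window $\delta>0$, and $(\mu,Q_0^B,\tilde\nu_0)$ is a nondegenerate Gaussian vector.
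\end{remark}

\subsection{Optimization Problems}

Let $\eta,\eta^B>0$ and $a,\phi,a^B,\phi^B,b\ge0$. Up to additive constants, the objectives in \cite{BCY} are as follows. The trader maximizes
\[
\E\Big[\int_0^T\big\{Q_t(\mu+b\bar\nu_t)-\eta\nu_t^2-\phi Q_t^2\big\}\d t-aQ_T^2\Big],
\]
and the broker maximizes the expectation of
\begin{equation}\label{I}
\mathcal I(\mu,Q_0^B,\nu^B,\bar\nu)=\int_0^T\big\{Q^B_t(\mu+b\bar\nu_t)+\eta\bar\nu_t^2-\eta^B(\nu^B_t)^2-\phi^B(Q^B_t)^2\big\}\d t-a^B(Q^B_T)^2 .
\end{equation}
Thus $\eta$ is the broker's fee and $\eta^B$ his hedging cost. We have omitted the fees due to the dispersion of the traders' rates around $\bar\nu$, on which the broker has no influence (see \eqref{profile} below). The term $\eta\bar\nu^2$ is convex: the broker gains from moving the beliefs of his clients in either direction.

\subsection{Main Results}

Set
\begin{equation}\label{Tstar}
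T_*=+\infty\quad\text{if }\eta\ge\eta^B,\qquad
T_*=\int_{a^B}^\infty\frac{\d\rho}{\phi^B+(\rho+b/2)^2/\eta-\rho^2/\eta^B}\quad\text{if }\eta<\eta^B .
\end{equation}
The following are informal versions of Theorems \ref{thm:broker} and \ref{thm:limit}. The first is a consequence of the general Theorem \ref{thm:main}.

\begin{result}
Let $T<T_*$. For every $\varepsilon>0$ and every nondegenerate Gaussian prior, there is an equilibrium in which all players use linear feedback strategies, the traders' beliefs obey Bayes' rule, and the broker's strategy is optimal after every history. For almost every prior covariance, the number of such equilibria is finite and odd.
\end{result}

\begin{result}
Let $T<T_*$ and $\bar Q_0=0$. Suppose that $\mu$ and $Q_0^B$ are independent and centred, and that the traders learn only from $Y$. Let $\varepsilon$ and the variance of $Q_0^B$ tend to zero. Along any sequence of these equilibria, nothing is disclosed in the limit at dates when disclosure would give a committed broker a negative profit. If $\eta>\eta^B$, the drift is fully disclosed by time $T$. If the optimal commitment date $t_c$ is unique, the broker's limiting profit is strictly below his commitment profit unless $2\Phi(t_c)=\Psi(t_c)$, where $\Phi$ and $\Psi$ are defined in \eqref{Phi}.
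\end{result}

\section{Mean Field Game and Nash Problem}\label{sec:game}

We now work in a general class of games, and still call the major player the broker. He observes and controls a hidden state $X\in\R^n$, of which the traders see a public signal $Y$:
\begin{equation}\label{state}
\d X_t=(AX_t+Bu_t+\bar B\bar\nu_t)\,\d t+\sigma\,\d W_t,\qquad \d Y_t=CX_t\,\d t+\d Z_t .
\end{equation}
The matrices are constant and arbitrary; in particular $\sigma$ may vanish. The Brownian motions $W,Z$ and the initial state $X_0\sim\mathcal N(\hat X_0,\Sigma_0)$ are independent. The broker's payoff from time $t$ is
\begin{equation}\label{payoff}
\E\Big[\int_t^T\big\{\ell(X_r,\bar\nu_r)-|u_r|^2\big\}\d r+g(X_T)\Big],
\end{equation}
where $\ell$ and $g$ are quadratic forms of arbitrary signature. We write $|\cdot|$ for Euclidean and Frobenius norms, $\succeq$ for the order on symmetric matrices, and $\mathcal S_+$ for the set of positive definite $n\times n$ matrices.

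\subsection{MFG Equilibrium of the Traders}

A trader has a state $Q\in\R^d$ with $\d Q=\nu\,\d t$, and maximizes
\[
\E\Big[\int_t^T\big\{Q_r\cdot(\Theta X_r+b\bar\nu_r)-\nu_r\cdot\eta\nu_r-Q_r\cdot\phi Q_r\big\}\d r-Q_T\cdot aQ_T\Big].
\]
Here $\Theta,b$ are arbitrary matrices, $\eta$ is positive definite, and $a,\phi\succeq0$. Since $\Theta X$ may depend on controlled coordinates, the traders may have to forecast the broker's actions.

The objective is strictly concave in $\nu$. A square integrable control, progressive for the traders' filtration $(\mathcal F_r)$, is therefore optimal if and only if, for almost every $r$,
\begin{equation}\label{FOC}
2\eta\nu_r=\E\Big[\int_r^T(\Theta X_s+b\bar\nu_s-2\phi Q_s)\,\d s-2aQ_T\,\Big|\,\mathcal F_r\Big].
\end{equation}
In an MFG equilibrium, the averages $(\bar\nu,\bar Q)$ satisfy \eqref{FOC} in place of $(\nu,Q)$.

\subsection{Closed-Loop Equilibrium with the Informed Broker}

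Let $\hat X$ be the traders' estimate of $X$. We call $p=(\hat X,\bar Q)$ the public state and $e=X-\hat X$ the error. Let $J$ be the matrix with $Jx=(x,0)\in\R^{n+d}$, so that $X=e+J^\top p$.

A \emph{linear profile} is a family $(H,G,F,\gamma,\Sigma)$ of continuous matrix functions of time, with $\Sigma$ starting at the prior covariance. It prescribes the strategies
\begin{equation}\label{profile}
u=He+Gp,\qquad \nu=Fp-\gamma(Q-\bar Q).
\end{equation}
Averaging the second formula gives $\bar\nu=Fp$. The profile also prescribes the updating rule
\begin{equation}\label{belief}
\d p=\mathsf Ap\,\d t+JK(\d Y-C\hat X\,\d t),\qquad K=\Sigma C^\top,\qquad
\mathsf A=\begin{pmatrix}AJ^\top+BG+\bar BF\\ F\end{pmatrix}.
\end{equation}
The traders do not see $u$, so \eqref{belief} and $\bar\nu=Fp$ remain in force when the broker deviates. The \emph{play from $(t,p)$} is the solution of \eqref{state}, \eqref{profile} and \eqref{belief} with $p_t=p$ and $e_t\sim\mathcal N(0,\Sigma_t)$ independent of the future noise. In this play, $\mathcal F_r=\sigma(Y_s-Y_t;\,t\le s\le r)$.

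\begin{definition}\label{def:eq}
A linear profile is a \emph{linear Markov perfect Bayesian equilibrium}, or simply an equilibrium, if the following hold for every $t\in[0,T]$ and $p\in\R^{n+d}$.
\begin{itemize}
\item[$(i)$] In the play from $(t,p)$, the law of $X_r$ given $\mathcal F_r$ is $\mathcal N(\hat X_r,\Sigma_r)$ for all $r\ge t$.
\item[$(ii)$] In this play, the trader's strategy is optimal for every value of $Q_t$.
\item[$(iii)$] For every $e\in\R^n$, the broker's strategy maximizes \eqref{payoff} from $(e_t,p_t)=(e,p)$. The maximum is over all square integrable controls that are progressive for a filtration in which $(W,Z)$ is a Brownian motion.
\end{itemize}
\end{definition}

The deviations in $(iii)$ may be nonlinear, path dependent and randomized. As $e$ is arbitrary, the condition also applies after earlier deviations.

\subsection{Assumptions}

The first assumption says that the broker can protect himself against an arbitrary order flow. It is a worst-case bound of the kind used in $H^\infty$ control \cite{BB}.

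\begin{itemize}
\item[(H1)] There are continuous matrix functions $\Gamma,\Gamma'$ and $c_1>0$ such that, for every $t$, every $x$ and every continuous $y:[t,T]\to\R^d$, the solution of $\dot X=AX+Bu+\bar By$, $X_t=x$, $u=\Gamma X+\Gamma'y$ satisfies
\[
\int_t^T\{\ell(X_r,y_r)-|u_r|^2\}\,\d r+g(X_T)\ge-c_1|x|^2 .
\]
\end{itemize}

The second says that his Stackelberg problem is coercive, whatever information he passes to the traders. A \emph{committed play} on $[t,T]$ consists of filtrations $\mathcal F_r\subset\mathcal G_r$ and square integrable processes with two properties. First, $(X,u)$ is $\mathcal G$-progressive and solves the first equation of \eqref{state} for a $\mathcal G$-Brownian motion $W$. Second, $(\bar\nu,\bar Q)$ is $\mathcal F$-progressive and solves \eqref{FOC} for all $r$, with $\d\bar Q=\bar\nu\,\d r$ and $\bar Q_t$ deterministic. No optimality is required of $u$.

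\begin{itemize}
\item[(H2)] There is $c_2>0$ such that, for every $t$ and every committed play on $[t,T]$, the payoff \eqref{payoff} is at most
\[
c_2\big(1+\E|X_t|^2+|\bar Q_t|^2\big)-\frac1{c_2}\,\E\Big[|\bar\nu_t|^2+\int_t^T|u_r|^2\d r\Big].
\]
\end{itemize}

Neither assumption involves the observation matrix $C$ or the prior.

\section{Existence of a Closed-Loop Equilibrium}\label{sec:exist}

We reduce Definition \ref{def:eq} to a boundary value problem in Subsection \ref{sub:system} and estimate its solutions in Subsection \ref{sub:apriori}. The general theorem is proved in Subsection \ref{sub:degree} and applied to the broker in Subsection \ref{sub:broker}.

\subsection{Reduction to a Forward-Backward Riccati System}\label{sub:system}

Under an arbitrary control $u$, the vector $\xi=(e,p)$ satisfies
\begin{equation}\label{xi}
\d\xi=(\mathbf A\xi+\mathbf Bu)\,\d t+\begin{pmatrix}\sigma\\0\end{pmatrix}\d W+\mathbf K\,\d Z,
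\end{equation}
where
\[
\mathbf A=\begin{pmatrix}A-KC&-BG\\ JKC&\mathsf A\end{pmatrix},\qquad
\mathbf B=\begin{pmatrix}B\\0\end{pmatrix},\qquad
\mathbf K=\begin{pmatrix}-K\\ JK\end{pmatrix}.
\]
Let $\mathbf L$ be the symmetric matrix with $\xi^\top\mathbf L\xi=\ell(e+J^\top p,Fp)$. We look for a value function $\xi^\top\Pi_t\xi+\chi_t$ with $\Pi$ symmetric, and set
\begin{equation}\label{blocks}
\Pi=\begin{pmatrix}P&N\\N^\top&M\end{pmatrix},\quad H=B^\top P,\quad G=B^\top N,\quad
\chi_t=\int_t^T\big\{\tr(\sigma^\top P\sigma)+\tr(\mathbf K^\top\Pi\mathbf K)\big\}\d r .
\end{equation}
The system for $(\Sigma,F,\Pi)$ is
\begin{equation}\label{system}
\left\{
\begin{array}{lll}
(i)&\dot\Sigma=(A+BH)\Sigma+\Sigma(A+BH)^\top+\sigma\sigma^\top-KK^\top,&\\[1ex]
(ii)&2\eta(\dot F+F\mathsf A)p=2\phi\bar Q-\Theta\hat X-bFp,&\eta F_Tp=-a\bar Q,\\[1ex]
(iii)&-\dot\Pi=\Pi\mathbf A+\mathbf A^\top\Pi+\Pi\mathbf B\mathbf B^\top\Pi+\mathbf L,&\xi^\top\Pi_T\xi=g(e+J^\top p),
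\end{array}\right.
\end{equation}
for all $p=(\hat X,\bar Q)$ and $\xi=(e,p)$. Its right-hand side is polynomial in $(\Sigma,F,\Pi)$. We also let $\gamma$ solve
\begin{equation}\label{gamma}
\dot\gamma=\gamma^2-\eta^{-1}\phi,\qquad\gamma_T=\eta^{-1}a .
\end{equation}
This function is defined on $[0,T]$, since $\eta\gamma$ solves the Riccati equation of a standard linear-quadratic regulator.

\begin{lemma}\label{lem:verif}
A linear profile is an equilibrium if and only if it is obtained through \eqref{blocks} and \eqref{gamma} from a solution of \eqref{system} on $[0,T]$ starting at $\Sigma_0$. The broker's value is then $\xi^\top\Pi_t\xi+\chi_t$. Moreover, $\xi^\top\Pi_t\xi$ is the value of the deterministic problem obtained by deleting $\d W$ and $\d Z$ from \eqref{xi}, and the same feedback attains it.
\end{lemma}

\begin{proof}
\emph{Beliefs.} In the play from $(t,p)$,
\[
\d e=(A+BH-KC)e\,\d r+\sigma\,\d W-K\,\d Z .
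\]
Since $K=\Sigma C^\top$, the function $\Sigma$ solves the linear equation for the covariance of $e$ exactly when \eqref{system}$(i)$ holds. So this equation is necessary. Suppose it holds, and let $\d\tilde Y=\d Y-C\hat X\d r=Ce\,\d r+\d Z$ with $\tilde Y_t=0$. By It\^o's formula, $\E[e_r\tilde Y_r^\top]$ solves a linear equation with source $\Sigma C^\top-K=0$, and therefore vanishes. It follows that $\E[e_r\tilde Y_s^\top]=0$ for $s\le r$. These variables are jointly Gaussian and $\tilde Y$ generates $(\mathcal F_r)$. Hence $e_r$ is independent of $\mathcal F_r$, which gives Definition \ref{def:eq}$(i)$.

\emph{Traders.} Given Definition \ref{def:eq}$(i)$, the process $\tilde Y$ is an $\mathcal F$-Brownian motion, so $p$ has drift $\mathsf Ap$. The difference $Q-\bar Q$ has derivative $-\gamma(Q-\bar Q)$. Substitute \eqref{profile} in \eqref{FOC} and identify the coefficients of $p$ and of $Q-\bar Q$. The resulting conditions are the integral forms of \eqref{system}$(ii)$ and \eqref{gamma}.

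\emph{Broker.} Write his strategy as $u=U\xi$. Its payoff is $\xi^\top\Pi_t\xi+\chi_t$, where $\Pi$ has the terminal value in \eqref{system}$(iii)$ and solves the linear equation
\begin{equation}\label{lyap}
-\dot\Pi=\Pi(\mathbf A+\mathbf BU)+(\mathbf A+\mathbf BU)^\top\Pi+\mathbf L-U^\top U .
\end{equation}
By It\^o's formula, the control $u=U\xi+z$ changes this payoff by
\[
\E\int_t^T\big\{2z\cdot(\mathbf B^\top\Pi-U)\xi-|z|^2\big\}\d r .
\]
If $U=\mathbf B^\top\Pi$, no deviation is profitable. Otherwise the feedback $z=(\mathbf B^\top\Pi-U)\xi$ is strictly profitable from some $(t,\xi)$. For $U=\mathbf B^\top\Pi$, equation \eqref{lyap} is \eqref{system}$(iii)$. The same computation without noise proves the last assertion.
\end{proof}

The lemma applies equally to a solution defined on a subinterval $[t_0,T]$.

\subsection{A Priori Estimates}\label{sub:apriori}

\begin{lemma}\label{lem:apriori}
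Assume {\rm(H1)} and {\rm(H2)}. Let $(\Sigma,F,\Pi)$ solve \eqref{system} on $[t_0,T]\subset[0,T]$, with $\Sigma_t\in\mathcal S_+$ for all $t$ and $\tr\Sigma_{t_0}\le R$.
\begin{itemize}
\item[$(a)$] We have $P_t\succeq-c_1\Id$, $\mathbf K_t^\top\Pi_t\mathbf K_t\succeq0$ and
\[
|M_t|+|F_t|+\tr\Sigma_t+|\tr(P_t\Sigma_t)|+|\chi_t|+\int_{t_0}^T\tr(H\Sigma H^\top)\,\d r\le c .
\]
The constant $c$ depends only on $R$ and on the data of the game other than $C$ and the prior.
\item[$(b)$] If also $\det\Sigma_{t_0}\ge1/R$, then $|\Sigma_t^{-1}|+|\Pi_t|\le c'$, where $c'$ may depend in addition on $C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) \emph{The lower bound.} In the deterministic problem of Lemma \ref{lem:verif}, let the broker use $u=\Gamma X+\Gamma'Fp$, where $X=e+J^\top p$. Then $\dot X=AX+Bu+\bar By$ with the continuous function $y=Fp$. By (H1),
\begin{equation}\label{lower}
\xi^\top\Pi_t\xi\ge-c_1|e+J^\top p|^2\qquad\text{for all }\xi=(e,p).
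\end{equation}
In particular $P\succeq-c_1\Id$, $M\succeq-c_1\Id$ and $\Pi\succeq-2c_1\Id$. On the range of $\mathbf K$ we have $e+J^\top p=0$, because observation noise moves the belief and not the state. Hence $\mathbf K^\top\Pi\mathbf K\succeq0$, and
\begin{equation}\label{chilow}
\chi_t\ge-c_1T|\sigma|^2
\end{equation}
however large $K$ may be.

(ii) \emph{The upper bound.} By Lemma \ref{lem:verif}, the play from $(t,p)$ is a committed play, and its payoff is $p^\top M_tp+\tr(P_t\Sigma_t)+\chi_t$. In this play $e_r$ is centred and independent of $p_r$, so $\E|u_r|^2\ge\tr(H_r\Sigma_rH_r^\top)$. Thus (H2) gives
\begin{equation}\label{upper}
p^\top M_tp+\frac{|F_tp|^2}{c_2}+\tr(P_t\Sigma_t)+\chi_t+\frac1{c_2}\int_t^T\tr(H\Sigma H^\top)\,\d r\le c_2\big(1+|p|^2+\tr\Sigma_t\big).
\end{equation}
Letting $|p|\to\infty$, we get $M+F^\top F/c_2\preceq c_2\Id$. Together with $M\succeq-c_1\Id$, this bounds $M$ and $F$.

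Next take $p=0$ and $t=t_0$ in \eqref{upper}. By \eqref{chilow} and $\tr(P_{t_0}\Sigma_{t_0})\ge-c_1R$, the integral $\int_{t_0}^T\tr(H\Sigma H^\top)\d r$ is bounded. Equation \eqref{system}$(i)$ gives
\[
\frac{\d}{\d t}\tr\Sigma\le(2|A|+|B|^2)\tr\Sigma+\tr(H\Sigma H^\top)+|\sigma|^2 ,
\]
so $\tr\Sigma$ is bounded by Gronwall's lemma. Now \eqref{upper} with $p=0$ bounds $\tr(P_t\Sigma_t)+\chi_t$ from above at every $t$. Each of these two terms is bounded from below by step (i). This proves $(a)$.

(iii) \emph{The covariance does not degenerate.} Using \eqref{system}$(i)$ and then $P\succeq-c_1\Id$,
\begin{align*}
\frac{\d}{\d t}\log\det\Sigma&=2\tr A+2\tr(B^\top PB)+\tr(\sigma^\top\Sigma^{-1}\sigma)-\tr(C\Sigma C^\top)\\
&\ge2\tr A-2c_1|B|^2-|C|^2\tr\Sigma .
\end{align*}
So $\det\Sigma$ is bounded away from zero. As $\tr\Sigma$ is bounded, $\Sigma_t\succeq\lambda_0\Id$ for a uniform constant $\lambda_0>0$.

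(iv) \emph{Conclusion.} The matrix $P+c_1\Id$ is positive semidefinite, so
\[
\lambda_0\tr(P+c_1\Id)\le\tr\big((P+c_1\Id)\Sigma\big).
\]
The right-hand side is bounded by $(a)$. Therefore the positive semidefinite matrix $\Pi+2c_1\Id$ has bounded trace, and $\Pi$ is bounded.
\end{proof}

\subsection{The General Existence Theorem}\label{sub:degree}

We use the following form of the homotopy invariance of the Brouwer degree (see \cite{Lloyd}). Let $\mathcal O$ be relatively open in $[0,T]\times\R^m$, let $\mathcal T:\mathcal O\to\R^m$ be continuous, and suppose that $\mathcal T^{-1}(y)$ is compact. Then the degree of $\mathcal T(t,\cdot)$ at $y$ is well defined and independent of $t$.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}. For every observation matrix $C$ and every $\Sigma_0\in\mathcal S_+$, the game has a linear Markov perfect Bayesian equilibrium. For each $C$, the number of such equilibria is finite and odd for all $\Sigma_0$ in an open subset of $\mathcal S_+$ of full measure.
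\end{theorem}

\begin{proof}
For $\Xi\in\mathcal S_+$, solve all three equations of \eqref{system} backward from $\Sigma_T=\Xi$. Let $\mathcal O$ be the set of pairs $(t,\Xi)\in[0,T]\times\mathcal S_+$ for which the solution exists on $[t,T]$ with $\Sigma$ in $\mathcal S_+$, and let $\mathcal T(t,\Xi)=\Sigma_t$. The set $\mathcal O$ is relatively open, $\mathcal T$ is smooth, and $\mathcal T(T,\cdot)$ is the identity of $\mathcal S_+$. Equation \eqref{system}$(i)$ preserves positive definiteness forward in time. By Lemma \ref{lem:verif}, equilibria therefore correspond bijectively to solutions $\Xi$ of $\mathcal T(0,\Xi)=\Sigma_0$.

We claim that $\mathcal T:\mathcal O\to\mathcal S_+$ is proper. Suppose that $\mathcal T(t_j,\Xi_j)$ stays in a compact subset of $\mathcal S_+$. By Lemma \ref{lem:apriori}, the corresponding trajectories $(\Sigma,F,\Pi)$ on $[t_j,T]$ stay in one compact set on which $\Sigma\in\mathcal S_+$. Along a subsequence, $(t_j,\Xi_j)\to(t,\Xi)$ with $\Xi\in\mathcal S_+$. By continuous dependence, the trajectory from $\Xi$ stays in the same compact set on the part of $(t,T]$ where it is defined. It thus extends to $[t,T]$, and $(t,\Xi)\in\mathcal O$. This proves the claim.

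The degree of $\mathcal T(0,\cdot)$ at $\Sigma_0$ is consequently that of the identity, namely $1$, and a solution exists. The regular values of $\mathcal T(0,\cdot)$ have full measure by Sard's theorem and form an open set by properness. At a regular value the solutions are finite in number, and the signs of their Jacobians add up to $1$. Their number is therefore odd.
\end{proof}

\begin{remark}
Write \eqref{system} as $\dot\Sigma=\mathcal R_1(\Sigma,\Lambda)$, $\dot\Lambda=\mathcal R_2(\Sigma,\Lambda)$ with $\Lambda=(F,\Pi)$. If the covariance is treated as a state variable, the master equation for these coefficients is
\[
\partial_t\Lambda+D_\Sigma\Lambda\,[\mathcal R_1(\Sigma,\Lambda)]=\mathcal R_2(\Sigma,\Lambda).
\]
Theorem \ref{thm:main} says that a characteristic reaching the terminal data starts from every $(t,\Sigma)$. We do not claim that this equation has a global classical solution.
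\end{remark}

\begin{remark}
Neither assumption can be dropped. Take $n=d=1$, $T=2$, $B=\Theta=1$, $\eta=1/2$, and let $A,\bar B,\sigma,C,a,b,\phi,g$ vanish.

If $\ell=X^2$, then {\rm(H1)} holds with $u=0$. The broker's payoff is unbounded because $T>\pi/2$.

If $\ell=2X\bar\nu-\lambda\bar\nu^2$ with $\lambda$ large, then {\rm(H2)} holds, since $\ell\le X^2/\lambda$ and $\E\bar\nu_t^2\le T\,\E\int_t^TX^2\d r$. In an equilibrium, the mean path $x$ would satisfy the first-order conditions $\bar\nu_r=\int_r^Tx$ and $\dot x_r=\int_r^T\bar\nu$. So $x_{T-s}$ would be a multiple of $\exp(-s)+2\exp(s/2)\cos(\sqrt3s/2)$, which vanishes at some $s\in(0,2)$. No play could start at time $T-s$ from $\hat X\ne0$, so there is no equilibrium.
\end{remark}

\subsection{Equilibrium of the Informed Broker}\label{sub:broker}

The model of Section \ref{sec:model} is the case $X=(\mu,Q^B)$, $u=\sqrt{\eta^B}\,\nu^B$, $A=0$, $\sigma=0$ and
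\[
B=(0,1/\sqrt{\eta^B})^\top,\quad\bar B=(0,-1)^\top,\quad\Theta=(1,0),\quad C=(0,1/\varepsilon),
\]
with $\ell$ and $g$ read from \eqref{I}. Define $\kappa$ and $D$ by
\[
\dot\kappa=\Big(\kappa-\frac b{2\eta}\Big)\kappa-\frac\phi\eta,\quad\kappa_T=\frac a\eta,\qquad
\dot D=\Big(\kappa-\frac b{2\eta}\Big)D-\frac1{2\eta},\quad D_T=0 .
\]
Backward in time $\kappa$ remains nonnegative and bounded, so both functions exist for every $b$ and $T$. Define also
\begin{equation}\label{rho}
\left\{\begin{aligned}
-\dot\rho&=\phi^B+\frac{(\rho+b/2)^2}\eta-\frac{\rho^2}{\eta^B},&\rho_T&=a^B,\\
-\dot\beta&=1+\Big(\frac{\rho+b/2}\eta-\frac\rho{\eta^B}\Big)\beta,&\beta_T&=0,
\end{aligned}\right.
\qquad\quad\zeta_t=\frac14\Big(\frac1{\eta^B}-\frac1\eta\Big)\int_t^T\beta_r^2\,\d r .
\end{equation}
The function $\rho$ remains nonnegative. If $\eta\ge\eta^B$, then $-\dot\rho$ is bounded above by an affine function of $\rho$, and there is no explosion. If $\eta<\eta^B$, its backward lifetime is the integral in \eqref{Tstar}. So \eqref{rho} has a solution on $[0,T]$ whenever $T<T_*$.

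\begin{lemma}\label{lem:broker}
Let $T<T_*$ and $\underline V_t(\mu,q)=-\rho_tq^2+\beta_t\mu q+\zeta_t\mu^2$. A linear feedback guarantees the broker at least $\underline V_t(\mu,Q^B_t)$ from time $t$ against every continuous order flow. In every committed play,
\begin{equation}\label{flow}
\bar\nu_r=-\kappa_r\bar Q_r+D_r\mu_r,\qquad\text{where }\mu_r=\E[\mu\,|\,\mathcal F_r].
\end{equation}
Assumptions {\rm(H1)} and {\rm(H2)} hold.
\end{lemma}

\begin{proof}
Let $\nu^B=(\beta\mu-2\rho Q^B)/(2\eta^B)$ and let $y$ be the order flow. Expanding and using \eqref{rho}, we find
\[
\frac{\d}{\d r}\underline V_r(\mu,Q^B)+Q^B(\mu+by)+\eta y^2-\eta^B(\nu^B)^2-\phi^B(Q^B)^2
=\eta\Big(y-\frac{\beta\mu-(2\rho+b)Q^B}{2\eta}\Big)^2\ge0 .
\]
Since $\underline V_T=-a^B(Q^B_T)^2$, integration gives the guarantee and (H1).

In a committed play, \eqref{FOC} shows that $2\eta\bar\nu$ has $\mathcal F$-drift $2\phi\bar Q-b\bar\nu-\mu_r$ and terminal value $-2a\bar Q_T$. Hence $z_r=\bar\nu_r+\kappa_r\bar Q_r-D_r\mu_r$ has drift $(\kappa-b/(2\eta))z$ and $z_T=0$. After multiplication by a deterministic integrating factor, $z$ is a martingale ending at zero. This proves \eqref{flow}.

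It follows that $\sup_r\E\bar\nu_r^2\le c(\E\mu^2+\bar Q_t^2)$. With norms in $L^2(t,T)$, we have $\sup_r|Q^B_r|\le|Q^B_t|+\sqrt T(\|\nu^B\|+\|\bar\nu\|)$. By Young's inequality, the payoff is at most $c(\E|X_t|^2+\bar Q_t^2)-\frac12\eta^B\E\|\nu^B\|^2$. These bounds give (H2).
\end{proof}

The variants in Remark \ref{rem:variants} only change $C$, or add a hidden coordinate that enters neither the payoffs nor the dynamics of $(\mu,Q^B)$. They preserve (H1) and (H2). Theorem \ref{thm:main} thus gives the following.

\begin{theorem}\label{thm:broker}
Let $T<T_*$, which is no restriction if $\eta\ge\eta^B$. For every $\varepsilon>0$ and every nondegenerate Gaussian prior, the game of Section \ref{sec:model} has a linear Markov perfect Bayesian equilibrium. So do the variants in Remark \ref{rem:variants}. For almost every prior covariance, the number of such equilibria is finite and odd.
\end{theorem}

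\section{Information Leaking in the Vanishing Noise Limit}\label{sec:limit}

Throughout this section $T<T_*$, $\bar Q_0=0$, and $\mu\sim\mathcal N(0,v)$ and $Q^B_0\sim\mathcal N(0,w)$ are independent, with $v>0$ fixed. The traders learn only from \eqref{signal}; as in \cite{BCY}, they do not filter the price. Formally, the information structure of \cite{BCY} is the case $\varepsilon=w=0$.

\subsection{The Commitment Benchmark}

Let $f^r$ be the order flow \eqref{flow} produced by the belief $\mu_t=\mathbf 1_{t\ge r}$. It vanishes before $r$. Set
\begin{equation}\label{Phi}
\Phi(r)=\max\big\{\mathcal I(1,0,\alpha,f^r):\ \alpha\in L^2(0,T),\ \alpha=0\text{ on }[0,r]\big\},\qquad\Psi(r)=\int_0^TQ^{B,r}_t\,\d t,
\end{equation}
where $Q^{B,r}$ is the inventory of the maximizer. This is a strictly concave linear-quadratic problem with continuous coefficients on $[r,T]$, so the maximizer is unique and $\Phi$ is continuous. With $\tau=T-r$, we have $|f^r|\le c\tau$ and $|Q^B|\le\sqrt\tau\|\alpha\|+c\tau^2$. Young's inequality, and the choice $\alpha=f^r$ for the lower bound, give
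\begin{equation}\label{cubic}
|\Phi(r)|\le c(T-r)^3 .
\end{equation}

A broker who commits to stay idle until $r$ and to disclose $\mu$ at that date earns $v\Phi(r)$. For small $b$, \cite[Theorem 4.3]{BCY} shows that a strategy of this form is optimal under commitment. We accordingly call $v\max\Phi$ the commitment value and denote by $t_c$ a maximizer of $\Phi$. The function $\Phi$ plays the role of $-\mathcal A$ in \cite{BCY}, but our proofs use only the definition \eqref{Phi}.

\subsection{Statement of the Main Result}

Take any sequence of positive numbers $(\varepsilon_j,w_j)\to(0,0)$ and any equilibrium for each $j$. Let $V_j$ be the broker's expected payoff, which is bounded by Lemma \ref{lem:apriori}$(a)$. We index the coordinates of $X$ by $\mu$ and $Q$. Define a probability measure $\pi_j$ on $[0,T]$ by
\[
\pi_j([t,T])=\Sigma^{\mu\mu}_t/v=\operatorname{Var}(\mu\,|\,\mathcal F_t)/v .
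\]
It records when the variance of $\mu$ is resolved, and its atom at $T$ is the part that is never disclosed. The commitment strategy corresponds to the Dirac mass $\delta_{t_c}$. Recall $\zeta$ from \eqref{rho}.

\begin{theorem}\label{thm:limit}
Under the assumptions of this section, let $(\pi,V)$ be a limit point of $(\pi_j,V_j)$, with weak convergence of the measures.
\begin{itemize}
\item[$(i)$] Every $r\in\supp\pi$ satisfies $\Phi(r)\ge\zeta_r^+$. The first point $r_0$ of $\supp\pi$ satisfies $\Phi(r_0)\ge\zeta_0^+$.
\item[$(ii)$] If $\eta>\eta^B$, then $\pi(\{T\})=0$. In particular $\operatorname{Var}(\mu\,|\,\mathcal F_T)\to0$.
\item[$(iii)$] We have $v\zeta_0^+\le V\le v\int\Phi\,\d\pi\le v\max\Phi$.
\item[$(iv)$] If $\Phi$ has a unique maximizer $t_c$ and $V=v\Phi(t_c)$, then $\pi=\delta_{t_c}$ and $2\Phi(t_c)=\Psi(t_c)$.
\end{itemize}
\end{theorem}

The proof uses two lemmas. We omit the index $j$ where possible. Constants do not depend on $j$, and $o(1)$ is uniform in time. Write $K=(K^\mu,K^Q)^\top$ and
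\[
k_t=P^{\mu\mu}_t,\qquad h_t=\tr(P_t\Sigma_t),\qquad\theta_t=(P_t\Sigma_t)^{QQ}.
\]
By Lemma \ref{lem:verif}, $V_j=h_0+\chi_0$. By Lemma \ref{lem:apriori}$(a)$ and $\sigma=0$, the function $\chi$ is nonincreasing with $\chi_T=0$.

\begin{lemma}\label{lem:hidden}
As $j\to\infty$,
\[
\sup_t\big(\Sigma_t^{QQ}+|\Sigma_t^{\mu Q}|\big)+\int_0^T\big\{(K^Q_t)^2+|\theta_t|\big\}\d t\longrightarrow0 .
\]
\end{lemma}

\begin{lemma}\label{lem:rent}
The function $k$ is nonincreasing and $\zeta^+\le k\le c$. Moreover $h-k\Sigma^{\mu\mu}\to0$ in $L^1(0,T)$, $h_0\ge vk_0-o(1)$ and $h_T\le0$. For $0\le t<t'\le T$,
\begin{equation}\label{key}
(h_t+\chi_t)-(h_{t'}+\chi_{t'})\le v\int_{[t,t')}\Phi\,\d\pi_j+o(1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We work along a subsequence with $(\pi_j,V_j)\to(\pi,V)$. By Helly's theorem, we may assume that $k$ converges pointwise to a nonincreasing function $\bar k\ge\zeta^+$. After a further extraction, there is a set $\mathcal D\subset(0,T)$ of full measure, containing no atom of $\pi$, on which $h_t\to v\bar k_t\pi([t,T])$.

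Let $t\in\mathcal D\cup\{0\}$ and $t'\in\mathcal D$ with $t<t'$. Drop the nonnegative term $\chi_t-\chi_{t'}$ in \eqref{key} and pass to the limit. Since $\bar k_{t'}\le\bar k_t$, we obtain the first inequality in
\begin{equation}\label{limitkey}
\bar k_t\,\pi([t,t'))\le\int_{[t,t')}\Phi\,\d\pi,\qquad\qquad\bar k_t\,\pi([t,T])\le\int_{[t,T)}\Phi\,\d\pi .
\end{equation}
The second follows from \eqref{key} with $t'=T$, using $h_T\le0$ and $\Phi(T)=0$.

(i) Let $r\in\supp\pi$ with $r<T$. Choose intervals $[t,t')$ as above that are neighbourhoods of $r$ in $[0,T]$ and shrink to $r$. They have positive mass, so \eqref{limitkey} gives $\zeta_t^+\le\max_{[t,t']}\Phi$. By continuity, $\Phi(r)\ge\zeta_r^+$. For $r=T$ both sides vanish. For $r_0$, use \eqref{limitkey} with $t=0$: let $t'\downarrow r_0$ in the first inequality if $r_0<T$, and use the second if $r_0=T$.

(ii) We have $\beta_t\sim T-t$ as $t\to T$. If $\eta>\eta^B$, it follows that $\zeta_t\ge c^{-1}(T-t)^3$ near $T$. The second inequality in \eqref{limitkey} and \eqref{cubic} then give $\pi(\{T\})\le c\,\pi([t,T))$ for $t\in\mathcal D$ near $T$. The right-hand side tends to zero as $t\uparrow T$. As this holds for every limit point, $\pi_j(\{T\})\to0$ along the whole sequence.

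(iii) We have $V_j\ge h_0\ge v\zeta_0^+-o(1)$. The upper bound is \eqref{key} with $t=0$ and $t'=T$.

(iv) By (iii), $\pi=\delta_{t_c}$. Hence $\E\mu_t^2=v-\Sigma^{\mu\mu}_t\to0$ for $t<t_c$, and $\E(\mu-\mu_t)^2=\Sigma^{\mu\mu}_t\to0$ for $t>t_c$. With $f=f^{t_c}$, formula \eqref{flow} yields
\begin{equation}\label{flowconv}
\E\int_0^T(\bar\nu_t-\mu f_t)^2\,\d t\longrightarrow0 .
\end{equation}
We compute $\bar k_0$ in two ways.

First, $V_j-vk_0=wP_0^{QQ}+\chi_0$ is the expected equilibrium payoff given $\mu=0$. It is at least $-c_1w$. For an upper bound, Young's inequality gives $\mathcal I(0,q,\nu^B,\bar\nu)\le c(q^2+\|\bar\nu\|^2)$. Since $(\mu,\bar\nu_t)$ is centred and Gaussian,
\[
\E[\bar\nu_t^2\,|\,\mu=0]=\operatorname{Var}(\bar\nu_t\,|\,\mu)\le\E(\bar\nu_t-\mu f_t)^2 .
\]
By \eqref{flowconv}, $V_j-vk_0\to0$. Thus $\bar k_0=\Phi(t_c)$.

Second, for a fixed control process the dynamics of $(Q^B,p)$ do not involve $\mu$. The payoff of this control is therefore affine in $\mu$, with slope $\E\int_0^TQ^B_t\d t$. The value $e^\top P_0e+\chi_0$, where $e=(\mu,Q^B_0)$, is the maximum of these affine functions and is differentiable. Its derivative in $\mu$ is thus the slope of the optimal control:
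\[
2k_0\mu+2P_0^{\mu Q}Q_0^B=\E\Big[\int_0^TQ^B_t\,\d t\,\Big|\,\mu,Q_0^B\Big].
\]
Multiplying by $\mu$ and taking expectations, we get
\begin{equation}\label{envelope}
2vk_0=\int_0^T\E[\mu Q^B_t]\,\d t .
\end{equation}
It remains to show that the right-hand side tends to $v\Psi(t_c)$.

By (H2), $\nu^B$ is bounded in $L^2([0,T]\times\Omega)$. Write $\nu^B=\mu\alpha^j+\nu^\perp$, with $\alpha^j$ deterministic and $\E[\mu\nu_t^\perp]=0$. We may assume that $\alpha^j$ converges weakly in $L^2(0,T)$ to some $\alpha$. Since $\mathcal I$ is a continuous quadratic form, \eqref{flowconv} and $w\to0$ give
\[
V_j=v\,\mathcal I(1,0,\alpha^j,f)+\E\,\mathcal I(0,0,\nu^\perp,0)+o(1)\le v\,\mathcal I(1,0,\alpha^j,f)+o(1).
\]
The map $\mathcal I(1,0,\cdot,f)$ is concave and continuous, hence weakly upper semicontinuous. So $\mathcal I(1,0,\alpha,f)\ge\Phi(t_c)$.

We also have $\E[\mu Q^B_t]\to v\int_0^t(\alpha-f)\,\d r$, boundedly in $t$. For $t<t_c$, Lemma \ref{lem:hidden} shows that $\E[\mu Q_t^B]=\E[\mu_tQ_t^B]+\Sigma_t^{\mu Q}\to0$. Thus $\alpha=0$ on $[0,t_c]$, and $\alpha$ is the maximizer in \eqref{Phi}. Passing to the limit in \eqref{envelope} gives $2\bar k_0=\Psi(t_c)$.
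\end{proof}

\subsection{Proof of Lemmas \ref{lem:hidden} and \ref{lem:rent}}

The bounds of Lemma \ref{lem:apriori}$(a)$ depend neither on $C$ nor on a lower bound for $\Sigma_0$. They therefore hold uniformly in $j$.

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
The diagonal entries of \eqref{system}$(i)$ are
\begin{equation}\label{diag}
\dot\Sigma^{\mu\mu}=-(K^\mu)^2,\qquad\dot\Sigma^{QQ}=2\theta/\eta^B-(K^Q)^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\theta^2\le\eta^B(H\Sigma H^\top)\Sigma^{QQ}$. Since $\int_0^TH\Sigma H^\top\d t$ is bounded, integrating \eqref{diag} gives
\begin{equation}\label{boot}
\sup_t\Sigma_t^{QQ}+\int_0^T\big\{(K^Q)^2+|\theta|\big\}\d t\le2w+c\Big(\int_0^T\Sigma^{QQ}\d t\Big)^{1/2}.
\end{equation}
The right-hand side is bounded and $K^Q=\Sigma^{QQ}/\varepsilon$, so $\int_0^T(\Sigma^{QQ})^2\d t\le c\varepsilon^2$. The right-hand side of \eqref{boot} therefore tends to zero. Finally, $(\Sigma^{\mu Q})^2\le v\Sigma^{QQ}$.
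\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rent}]
The upper left block of \eqref{system}$(iii)$ is
\begin{equation}\label{Peq}
-\dot P=(NJ-P)KC+C^\top K^\top(NJ-P)^\top+H^\top H+\begin{pmatrix}0&1/2\\1/2&-\phi^B\end{pmatrix}.
\end{equation}
The first entry of $C$ vanishes, so $-\dot k=(P^{\mu Q})^2/\eta^B$, with $k_T=0$. Hence $k$ is nonincreasing and nonnegative. Applying the guarantee of Lemma \ref{lem:broker} in the deterministic problem with $e=(1,0)$ and $p=0$, we get $k\ge\zeta$.

Next, $h_0=vk_0+wP_0^{QQ}\ge vk_0-c_1w$, and $h_0$ is bounded. So $k_0$ and $\int_0^T(P^{\mu Q})^2\d t$ are bounded. By Lemma \ref{lem:hidden},
\[
h-k\Sigma^{\mu\mu}=P^{\mu Q}\Sigma^{\mu Q}+\theta\longrightarrow0\quad\text{in }L^1(0,T).
\]
Also $h_T=-a^B\Sigma^{QQ}_T\le0$.

We turn to \eqref{key}. From \eqref{system}$(i)$, \eqref{Peq}, \eqref{blocks} and $C\Sigma=K^\top$,
\begin{align*}
\dot h&=K^\top(P-2NJ)K+H\Sigma H^\top-\Sigma^{\mu Q}+\phi^B\Sigma^{QQ},\\
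\dot\chi&=-K^\top(P-2NJ+J^\top MJ)K .
\end{align*}
The terms containing $P-2NJ$, which we cannot bound uniformly in $j$, cancel in the sum. Thus
\begin{equation}\label{energy}
-\frac{\d}{\d t}(h+\chi)\le K^\top J^\top MJK+\Sigma^{\mu Q}.
\end{equation}
The matrix $M$ is bounded, and $\int_0^T(K^\mu)^2\d t\le v$ by \eqref{diag}. By Lemma \ref{lem:hidden}, the right-hand side of \eqref{energy} differs from $M^{\mu\mu}(K^\mu)^2$ by a function that tends to zero in $L^1(0,T)$.

By Lemma \ref{lem:verif}, $M^{\mu\mu}_r$ is the payoff of the deterministic optimal path that starts at time $r$ from $e=0$ and $p=(1,0,0)$. Formula \eqref{flow}, applied to the plays from all $(t,p)$, shows that $F=(D,0,-\kappa)$. Along this path $e$ stays zero, the estimate of $\mu$ stays equal to $1$, and the order flow is therefore $f^r$. Hence $M^{\mu\mu}_r\le\Phi(r)$. Since $(K_r^\mu)^2\d r=v\,\pi_j(\d r)$ on $[0,T)$, integrating \eqref{energy} proves \eqref{key}.
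\end{proof}

\section{Explicit example}\label{sec:example}

We keep the setting of Section \ref{sec:limit} and take $a=\phi=b=0$. Then $f_t^r=(T-t)/(2\eta)$ for $t\ge r$. Put $\tau=T-r$, $\lambda=\eta^B/\eta$ and
\[
L(\tau)=\max_{q_r=0}\Big\{\int_r^T\big(q-\eta^B\dot q^2-\phi^Bq^2\big)\d t-a^Bq_T^2\Big\},\qquad\Delta(\tau)=\frac{\tau^3}{12\eta^B}-L(\tau).
\]
Thus $L$ is the profit of a broker without clients. It is nondecreasing, positive for $\tau>0$, and its maximizer satisfies $\int q=2L$. If $a^B=\phi^B=0$, then $\Delta=0$. Otherwise $\Delta(\tau)>0$ for $\tau>0$.

Substitute $\alpha=\dot q+f^r$ in \eqref{Phi}. Integration by parts gives $2\eta^B\int_r^Tf^r\dot q=\lambda\int_r^Tq$, and therefore
\[
\Phi=(1-\lambda)\frac{\tau^3}{12\eta}+(1-\lambda)^2L=(1-\lambda)(L+\lambda\Delta),\qquad\Psi=2(1-\lambda)L .
\]
In particular $2\Phi-\Psi=2\lambda(1-\lambda)\Delta$. Theorem \ref{thm:limit} gives the following conclusions for every sequence of equilibria.

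\begin{itemize}
\item If $\eta<\eta^B$ and $T<T_*$, then $\Phi<0$ on $[0,T)$. Hence $\pi=\delta_T$ and $V=0$. In the limit the traders learn nothing before $T$ and the broker earns nothing from his information, although he has made no promise to refrain from using it.
\item If $\eta>\eta^B$ and $a^B=\phi^B=0$, then $\Phi$ is strictly decreasing and $\zeta_0=\Phi(0)$. Hence $\pi=\delta_0$ and $V=v\Phi(0)$. Disclosure is immediate, and the commitment value is reached without commitment.
\item If $\eta>\eta^B$ and $a^B+\phi^B>0$, then $\Phi$ is again strictly decreasing, but $2\Phi(0)>\Psi(0)$. The drift is fully disclosed by time $T$, and $V<v\Phi(0)$. Any amount of inventory aversion makes commitment strictly valuable.
\end{itemize}

\section{Conclusion}

We have shown that a linear-quadratic-Gaussian mean field game with an informed major player, whose state is observed with noise, has a pure closed-loop equilibrium for every nondegenerate prior. It suffices that his worst-case payoff be finite and his commitment problem coercive. For the broker of \cite{BCY}, this covers every horizon when his fee is at least his hedging cost. In the vanishing noise limit, the commitment profit $\Phi$ restricts the dates of disclosure, and a unique critical time can deliver the commitment value only if $2\Phi(t_c)=\Psi(t_c)$.

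Several questions remain open. We do not treat non-Gaussian priors, horizons $T\ge T_*$, or a signal whose drift contains the instantaneous trading rate. We also do not prove that the equilibrium is unique, or that the limiting disclosure always takes place at a single date.

\end{document}
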